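# Orthogonalized Momentum under Heavy-Tailed Matrix Noise: Sharp Width Exponents and Optimality on a Quadratic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent experiments on sharpness-aware Muon indicate that robustness to heavy-tailed gradient noise is set by the base optimizer. They also show that Muon and AdamW trade places when the noise is mixed across coordinates. Guarantees based on Frobenius or nuclear moments of the noise cannot detect a change of basis.

We determine this effect for an $n\times n$ layer with an isotropic quadratic loss, additive noise and exact orthogonalization. For symmetric $\alpha$-stable noise entries, $1<\alpha<2$, let $\omega=n^{2/\alpha-1}$. Up to logarithms and at polynomial horizons, Muon with the best small, slowly varying step sizes has $\omega$ times the squared error of the best coordinatewise method. After a typical rotation of the noise, every coordinatewise method, including Adam, has $\omega$ times the error of Muon. When the noise is a sum of sufficiently many power-law rank-one terms with fresh Gaussian directions, momentum-free Muon is optimal among all algorithms up to a constant. The key fact is that orthogonalization pays only for the median singular value of the noise. It also gives a dimension-free $\tilde O(T^{-1/4})$ rate on smooth nonconvex losses, assuming a first moment and a row and column symmetry of the noise.

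## 1 Introduction

Consider training a weight matrix $W\in\mathbb R^{n\times n}$ from stochastic gradients $\nabla f(W)+\mathcal E_t$. In deep learning the noise $\mathcal E_t$ is often heavy-tailed [1]. Optimizers normalize it in three ways: clipping rescales the whole gradient, Adam [2] rescales each entry, and Muon [3] rescales each singular value.

Geetika et al. [4] introduced SOMA, a sharpness-aware variant of Muon, and tested it on noise $LZR^\top$, where $Z$ has independent symmetric Pareto entries. The perturbation mattered much less than the base optimizer. Under the heaviest tails, AdamW was the most accurate base optimizer for isotropic noise and the least accurate for anisotropic noise. They offer a heuristic explanation.

This leaves three questions. Is the reversal a constant-factor effect, or does it grow with the width? Is orthogonalization the right way to process heavy-tailed matrix noise, compared with all other algorithms? And must Muon slow down as the tail index approaches one, as the bound of [4] does?

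We answer the first two questions on a quadratic loss, for three noise models built from the same $n^2$ heavy-tailed coefficients. Theorem 2 shows that the squared error per entry after $T$ steps is $v/T$, up to logarithms, with $v$ as follows and $\omega=n^{2/\alpha-1}$.

**Table 1.** Effective variance $v$, under the conditions of Theorem 2.

| | Aligned noise | Rotated noise | Fresh directions |
|---|---|---|---|
| Best coordinatewise algorithm | $1$ | $\omega^2$ | $\omega^2$ |
| Muon | $\omega$ | $\omega$ | $\omega$ |
| Best algorithm | $1$ | $1$ | $\omega$ |

So the reversal is polynomial in the width, and a rotation alone produces it. A fixed rotation can be learned from past noise, which beats both methods. When the directions change at every step, nothing beats Muon by more than logarithms. Theorem 1 extends the bounds for this case to every law of the coefficients. Theorem 3 answers the third question in the negative for smooth nonconvex losses under symmetric noise of this kind.

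## 2 Related Work

**Muon under heavy-tailed noise.** Convergence under a bounded $p$-th moment is proved in [4, 5, 6]. Hübler, Pethick and Sra [7] and Zhang and Lin [8] obtain tight worst-case complexities, with rate $T^{-(p-1)/(3p-2)}$. Their lower bounds choose a hard oracle within a moment class. Ours hold for each given noise law in the models below.

**Comparisons between optimizers.** Tao et al. [9] separate Muon from SGD through the dimension dependence of their complexities. Paquette et al. [10] compare Muon with sign descent and trace Muon's advantage to anisotropy. Xie [11] finds that near an optimum orthogonalization can add covariance without improving the local response. Our separations need no anisotropy and come from the tails. The learned-frame method in Section 4 is a simplified SOAP [12].

**Symmetric noise and random matrices.** It is known that symmetry lets entrywise or radial nonlinearities avoid heavy-tailed rates [13, 14]. Minsker [15] truncates spectra to estimate matrix means under finite variance. Our contribution is the response of the polar factor, with sharp dependence on the width. We bound small singular values by the row-distance method of [16, 17]. The near-diagonality of heavy-tailed Gram matrices is also known [18]. We prove the quantitative forms that we need.

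## 3 Problem Formulation

**Notation and setup.** We take $n\ge4$. The Frobenius, operator and nuclear norms are $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The noise matrices $\mathcal E_t$ are i.i.d. A *stable variable of scale $b$* has characteristic function $e^{-|b\theta|^\alpha}$, with $1<\alpha<2$. Its tail has order $x^{-\alpha}$, and it is the limit of normalized sums of the Pareto variables of [4].

**Noise models.** Let $Z$ have i.i.d. stable entries of scale one.

- *Aligned:* $\mathcal E=Z$.
- *Rotated:* $\mathcal E=UZV^\top$, for fixed orthogonal $U,V$ whose rows have $\ell_1$ norm at least $\sqrt n/2$. Normalized Hadamard matrices qualify, as do Haar matrices with high probability.
- *Fresh:* $\mathcal E=\sum_{l=1}^N z_lu_lv_l^\top$, with $z_l$ i.i.d. and $u_l,v_l\sim\mathcal N(0,I/n)$, all independent and redrawn at each step.

The fresh model imitates the minibatch gradient of a linear layer, which has one outer product per token. In Table 1, $N=n^2$ and the $z_l$ are stable of scale one.

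**Risk.** The quadratic model is $f(W)=\frac12|W-W^*|^2$, with $W_0=0$. The risk of an algorithm that outputs $W_T$ after $T$ gradients is
$$\mathcal R_T=\sup_{|W^*|\le r}\mathbb E|W_T-W^*|^2 .$$

**Coordinatewise algorithms.** An algorithm is *coordinatewise* if entry $(i,j)$ of each query and of the output depends only on the past $(i,j)$ gradient entries and on independent randomness. Examples are Adam, AdamW, Lion, momentum SGD and entrywise clipping, with any prescribed hyperparameters. Global norm clipping is not coordinatewise.

## 4 Algorithm

**Muon and SOMA.** For $\beta\in[0,1)$ and $M_0=0$, the framework of [4] with exact orthogonalization is
$$M_t=\beta M_{t-1}+(1-\beta)\big(\nabla f(W_{t-1}+E_t)+\mathcal E_t\big),\qquad W_t=W_{t-1}-\eta_tO_t. \tag{1}$$
Here $O_t$ maximizes $\langle M_t,O\rangle$ over $\|O\|_{\rm op}\le1$. The perturbation $E_t$ may depend on anything up to time $t$ and satisfies $\|E_t\|_{\rm op}\le\rho$. Muon is the case $\rho=0$. Taking $\rho=0$ and replacing $O_t$ by the entrywise sign of $M_t$ gives *sign descent*.

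**Sign descent in a learned frame.** For the quadratic model, divide the budget equally among $\lceil C\log n\rceil$ independent runs. Each run does the following.

1. Query $W=0$ a total of $2n^6$ times and subtract the answers in pairs. This gives pure-noise residuals $D_l$.
2. Compute orthonormal eigenbases $\hat U$ of $\sum D_lD_l^\top$ and $\hat V$ of $\sum D_l^\top D_l$.
3. Use the remaining budget for sign descent in the coordinates $\hat U^\top W\hat V$.

Choose the result that is the center of the smallest ball containing a strict majority of the results, and project it onto $\{|W|\le r\}$.

## 5 Convergence Analysis

**Theorem 1 (Optimality for fresh directions).** *Consider the quadratic model with fresh noise, any $N$ and any law of $z_1$. Put*
$$\nu(\tau)=N\,\mathbb E\min\{z_1^2/\tau^2,1\}.$$
*The following hold with universal constants.*

1. *If $\nu(\tau)\le n/2$ and $T\ge Cn(1+r/\tau)$, then Muon with $\beta=0$ and the step sizes of Lemma 3, with $s=\tau$, has $\mathcal R_T\le Cn\tau^2/T$.*
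2. *If $\nu(\tau)\ge50n$ and $T\le e^n$, then every algorithm has $\mathcal R_T\ge c\min\{r^2,n\tau^2/T\}$.*

**Remark 1.** No moment is assumed. When $\nu(\tau)\asymp n$, the quantity $n\tau^2\asymp N\,\mathbb E\min\{z_1^2,\tau^2\}$ is the variance left after clipping each coefficient at $\tau$. Muon obtains this benefit while seeing only the sum.

Suppose $\Pr(|z_1|>x)\asymp x^{-\alpha}$ for $x\ge1$, with any $0<\alpha<2$, and $N\ge Cn$. Then both parts apply with $\tau\asymp(N/n)^{1/\alpha}$. They match up to constants once the risk is below $r^2$.

A deterministic schedule is *admissible* if $0<\eta_t\le rn^{-3/4}$ and it varies by at most a factor of two over any $\log^3n$ consecutive steps.

**Theorem 2 (Width exponents).** *Fix $\alpha\in(1,2)$, $\beta\in[0,1)$ and $a\ge2$. Take the quadratic model with $r=n^{1/\alpha}$, $T=\lceil n^a\rceil$ and $n$ large. In each cell of Table 1, the smallest achievable risk satisfies*
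$$\frac{c\,n^2v}{T\log^4n}\le\mathcal R_T\le\frac{C\,n^2v\log n}{T},$$
*where $c,C$ depend only on $\alpha,\beta,a$. The Muon row refers to momentum $\beta$ and the best admissible schedule. Sign descent attains the first row. If $a\ge7$, the learned-frame method attains $v=1$ for rotated noise without knowing $U,V$.*

**Proposition 1 (Global clipping).** *In the setting of Theorem 2, let $W_t=W_{t-1}-\eta_tG_t/\max\{|G_t|,\tau_t\}$, where $G_t$ is the stochastic gradient. For any deterministic $\tau_t\ge0$ and $0\le\eta_t\le r$, the risk is at least $cn^2\omega^2/T$ in all three noise models.*

**Remark 2 (Batch size).** Multiply stable fresh noise by $n/N$, so that it is an average over $N\ge Cn$ tokens. For large $T\le e^n$, Theorem 1 and Appendix D.1 give risks of order
$$\frac{n^2}{NT}\Big(\frac Nn\Big)^{2/\alpha-1}\ \text{ for Muon},\qquad \frac{n^2}{NT}\,N^{2/\alpha-1}\ \text{ for the best coordinatewise method}.$$
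In this model, Muon tolerates batches about $n$ times larger at the same efficiency per token.

### 5.1 Nonconvex Analysis

**Definition 1.** A random matrix $X$ is *frame-symmetric* if, for some fixed orthogonal $U,V$, the law of $U^\top XV$ is invariant under permutations and sign changes of its rows, and of its columns. A number $s>0$ is a *bulk scale* for $X$ if the expected number of singular values of $X$ in $[0,s]$ is at least $n/2$.

All three noise models are frame-symmetric, as is the Pareto noise of [4] with square orthogonal factors.

**Assumption 1.** $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_{\rm op}$, and $D=f(W_0)-\inf f\in(0,\infty)$.

**Assumption 2.** The noise is frame-symmetric, and $\sigma=\mathbb E\|\mathcal E_t\|_*\in(0,\infty)$.

**Theorem 3 (A finite-variance rate from one moment).** *Under Assumptions 1 and 2, let $k$ be the least positive integer with $2T(1+\sigma/\sqrt{LD})\beta^k\le1$, and suppose $T\ge2k$. Then (1) with $\eta_t=\sqrt{D/(kLT)}$ satisfies*
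$$\frac1{T-k+1}\sum_{t=0}^{T-k}\mathbb E\|\nabla f(W_t)\|_*\le C\big(\sqrt{\sigma\epsilon}+\epsilon\big),\qquad \epsilon=\sqrt{kLD/T}+L\rho,$$
*with $C$ universal.*

**Remark 3.** For fixed $\beta$ and $\rho\le k\eta_t$, the leading term is $\tilde O((\sigma^2LD/T)^{1/4})$. At tail index $1.1$, the rate $T^{-(p-1)/(3p-2)}$ is no faster than $T^{-1/13}$. The lower bounds of [7, 8] do not apply because we assume symmetry.

### 5.2 The Response of Orthogonalization

The results on Muon rest on two estimates for
$$\psi_X(G)=\mathbb E\big[\|X+G\|_*-\|X\|_*\big].$$
This is finite for every $X$, and the mean update direction is a subgradient of it. For $G$ with singular values $g_i$, put $h_s(G)=\sum_i\min\{g_i^2/s,g_i\}$.

**Lemma 1.** *If $X$ is frame-symmetric with bulk scale $s$, then $\psi_X(G)\ge h_s(G)/64$ for all $G$.*

**Lemma 2.** *If $X$ has i.i.d. symmetric entries with $|\mathbb Ee^{i\theta X_{11}}|\le e^{-c_0|\theta|^\alpha}$, then $\psi_X(G)\le Cn^{-1/\alpha}|G|^2$ for all $G$, with $C=C(\alpha,c_0)$.*

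For a stable matrix, the mean direction therefore responds with slope of order $n^{-1/\alpha}$. The entries of an orthogonal matrix have mean square $1/n$. Dividing this by the squared slope gives $\omega$.

## 6 Comparison with Reported Experiments

We ran no experiments. At $\alpha=1.1$, [4] reports accuracies of 40.6% for AdamW and 36.1% for Muon under isotropic noise, against 28.6% and 38.1% under anisotropic noise. If the isotropic case is read as $L=R=I$, this is the ordering of Table 1. The comparison is qualitative, since their network is small and nonlinear and their anisotropic factors are not orthogonal. Our theory predicts that orthogonal mixing alone reverses the ranking, and that the gap grows with the width.

## 7 Conclusion

On the quadratic model, orthogonalization is statistically optimal when outliers have fresh directions. It is polynomially suboptimal when they have a fixed frame, which can be exploited or learned. Our analysis does not cover finite Newton–Schulz iterations, state-dependent noise, non-orthogonal fixed factors, or Adam combined with global clipping. We have not optimized the $n^7$ horizon for learning the frame.

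# Supplementary Material

Throughout, $\gamma$ is a standard Gaussian vector and $\xi$ a standard Gaussian scalar. We use three classical inequalities.

- **Brascamp–Lieb [19].** If unit vectors $\theta_i$ and weights $p_i>0$ satisfy $\sum p_i\theta_i\theta_i^\top=I$, then $\mathbb E\prod_iF(\langle\theta_i,\gamma\rangle)^{p_i}\le\prod_i(\mathbb EF(\xi))^{p_i}$ for $F\ge0$.
- **Gordon [20].** If $\Gamma$ is an $N\times n$ standard Gaussian matrix and $\|A\|_{\rm op}\le1$, then $\mathbb E\min_{|x|=1}|A\Gamma x|\ge\mathbb E|A\gamma|-\sqrt n$.
- **Van Trees [21].** There is a prior on $[-d,d]$ under which every estimator of a location parameter, from data with Fisher information at most $J$, has mean squared error at least $(J+\pi^2/d^2)^{-1}$.

## A Proofs of the Response Lemmas

Let $X$ be frame-symmetric. Write $X=P\Sigma Q^\top$, with singular values $\lambda_1\le\dots\le\lambda_n$. Replace $(P,Q)$ by $(U\pi U^\top P,\,V\pi'V^\top Q)$, where $\pi,\pi'$ are independent uniform signed permutation matrices. This preserves the law of $X$.

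Put $\tilde G=P^\top GQ$. Since $\mathbb E[\pi xy^\top\pi^\top]=\langle x,y\rangle I/n$, for fixed $G,H$ we have
$$\mathbb E[\tilde G_{ij}\tilde H_{i'j'}\mid\Sigma]=\delta_{ii'}\delta_{jj'}\langle G,H\rangle/n^2. \tag{2}$$
Since $X$ and $-X$ have the same law, $\psi_X(G)=\mathbb E\Psi(\tilde G)$, where
$$\Psi(A)=\tfrac12\|\Sigma+A\|_*+\tfrac12\|\Sigma-A\|_*-\operatorname{tr}\Sigma\ge0.$$

### A.1 Proof of Lemma 1

Write $h=h_s(G)$. Obtain $H$ from $G$ by replacing each $g_i$ by $\min\{g_i/s,1\}$. Then
$$\langle G,H\rangle=h,\qquad |H|^2\le h/s,\qquad\|H\|_{\rm op}\le1.$$
Let $J=\{i:\lambda_i\le s\}$. Let $\Omega$ equal $(\tilde H-\tilde H^\top)/2$ on $J\times J$ and vanish elsewhere. It is a skew-symmetric contraction, so both matrices
$$O_\pm=(I-\Omega^\top\Omega/4)^{1/2}\pm\Omega/2$$
are orthogonal. Using $\|\Sigma\pm\tilde G\|_*\ge\langle\Sigma\pm\tilde G,O_\pm\rangle$ and $\sqrt{1-x}\ge1-x$, we obtain
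$$\Psi(\tilde G)\ge\tfrac12\langle\tilde G,\Omega\rangle-\tfrac14\langle\Sigma,\Omega^\top\Omega\rangle\ge\tfrac12\langle\tilde G,\Omega\rangle-\tfrac s4|\Omega|^2.$$

Put $\theta=\mathbb E[\#J(\#J-1)]/(2n^2)$. Jensen's inequality gives $\theta\ge1/16$. By (2), $\mathbb E\langle\tilde G,\Omega\rangle=\theta h$ and $\mathbb E|\Omega|^2=\theta|H|^2\le\theta h/s$. Hence $\psi_X(G)\ge\theta h/4$. ∎

### A.2 Proof of Lemma 2

**Distances to subspaces.** Let $x$ be a vector with i.i.d. entries as in the lemma. Let $\Pi$ be an orthogonal projection of rank $d\ge q+1$, where $q\in\{1,2\}$. We claim that
$$\mathbb E|\Pi x|^{-q}\le Cd^{-q/\alpha}. \tag{3}$$
Indeed,
$$\mathbb Ee^{-t^2|\Pi x|^2/2}=\mathbb Ee^{it\langle\Pi\gamma,x\rangle}\le\mathbb E\exp(-c_0t^\alpha\|\Pi\gamma\|_\alpha^\alpha).$$
Integrating against $t^{q-1}dt$ gives $\mathbb E|\Pi x|^{-q}\le C\,\mathbb E\|\Pi\gamma\|_\alpha^{-q}$.

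Write $(\Pi\gamma)_i=\sqrt{p_i}\,\xi_i$, where $p_i=\Pi_{ii}\le1$ and $\sum p_i=d$, and discard indices with $p_i=0$. By the weighted AM–GM inequality,
$$\|\Pi\gamma\|_\alpha^\alpha\ge\sum p_i|\xi_i|^\alpha\ge d\prod|\xi_i|^{\alpha p_i/d}.$$
Brascamp–Lieb in the range of $\Pi$ now gives $\mathbb E\|\Pi\gamma\|_\alpha^{-q}\le d^{-q/\alpha}(\mathbb E|\xi|^{-q/d})^d$. The last factor is at most $(\mathbb E|\xi|^{-q/(q+1)})^{q+1}<\infty$. This proves (3).

**Small singular values.** Delete $d$ rows of $X$. Let $\delta_i$ be the distance from a remaining row to the span of the other remaining rows, which has codimension $d+1$. The negative second moment identity [16] says that the inverse squared singular values of the remaining matrix sum to $\sum_i\delta_i^{-2}$. Interlacing therefore gives
$$(j-d)\lambda_j^{-2}\le\sum_i\delta_i^{-2}\qquad(j>d).$$
We use this three times.

- For $j\ge3$, take $d=\lceil j/2\rceil$. Then (3) gives $\mathbb E\lambda_j^{-1}\le C\sqrt n\,j^{-1/2-1/\alpha}$.
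- For $j=2$, take $d=1$. Then $\mathbb E\lambda_2^{-1}\le\sum\mathbb E\delta_i^{-1}\le Cn$.
- For $j=1$, take $d=0$. Every unit linear form in a row has bounded density, by Fourier inversion. So $\Pr(\delta_i\le y)\le Cy$, and $\Pr(\lambda_1\le y)\le\sum\mathbb E\min\{y^2/\delta_i^2,1\}\le Cny$.

**Closing arguments.** The inequality $\|Y\|_*\le\frac12\operatorname{tr}(Y\Sigma^{-1}Y^\top)+\frac12\operatorname{tr}\Sigma$ gives $\Psi(A)\le\frac12\sum A_{ij}^2/\lambda_j$. By transposition, the same holds with $\lambda_i$.

Split $\tilde G$ into its $(1,1)$ entry, the rest of its upper triangle, and its strict lower triangle. Convexity of $\Psi$ gives
$$\Psi(\tilde G)\le\frac32\sum_{(i,j)\ne(1,1)}\frac{\tilde G_{ij}^2}{\lambda_{\max(i,j)}}+\frac13\big(3|\tilde G_{11}|-\lambda_1\big)_+.$$
By (2), the first term has expectation at most
$$\frac{C|G|^2}{n^2}\Big(n+\sqrt n\sum_{j\le n}j^{1/2-1/\alpha}\Big)\le Cn^{-1/\alpha}|G|^2.$$
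By Chebyshev's inequality conditional on $\Sigma$, the second has expectation at most
$$\int_0^{3|G|}Cny\min\Big\{1,\frac{9|G|^2}{n^2y^2}\Big\}dy\le\frac{C|G|^2\log n}{n}.$$
Since $\alpha>1$, the lemma follows. ∎

## B Upper Bounds

Fix $k$ with $\beta^k\le1/2$, and put $w_j=(1-\beta)\beta^j/(1-\beta^k)$. For $t\ge k$ and a reference matrix $G$, write
$$\frac{M_t}{1-\beta^k}=G+X_t+Y_t, \tag{4}$$
where
$$X_t=\sum_{j=0}^{k-1}w_j\mathcal E_{t-j},\qquad Y_t=\frac{\beta^kM_{t-k}}{1-\beta^k}+\sum_{j=0}^{k-1}w_j\big(\nabla f(W_{t-j-1}+E_{t-j})-G\big).$$
The matrix $X_t$ is independent of the history $\mathcal F_{t-k}$. If $O_t$ is a subgradient of a norm $\|\cdot\|_\circ$ at $M_t$, then
$$\langle G,O_t\rangle=\|G+X_t+Y_t\|_\circ-\langle X_t+Y_t,O_t\rangle\ge\|G+X_t\|_\circ-\|X_t\|_\circ-2\|Y_t\|_\circ. \tag{5}$$
Under Assumption 2, $X_t$ is frame-symmetric and $\mathbb E\|X_t\|_*\le\sigma$. By Markov's inequality, every $s\ge2\sigma/n$ is a bulk scale for it.

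### B.1 Proof of Theorem 3

Take $G=\nabla f(W_{t-k})$ and $s=2\sigma/n$, and write $\eta$ for the step size. Smoothness gives $\|\nabla f(W_0)\|_*\le\sqrt{2LD}$, so
$$\mathbb E\|M_t\|_*\le\sqrt{2LD}+L(\eta T+\rho)+\sigma.$$
By the choice of $k$,
$$\mathbb E\|Y_t\|_*\le L(k\eta+\rho)+2\beta^k\mathbb E\|M_{t-k}\|_*\le C\epsilon.$$
Then (5) and Lemma 1 give $\mathbb E\langle G,O_t\rangle\ge\mathbb Eh_s(G)/64-C\epsilon$.

Smoothness also gives
$$f(W_t)\le f(W_{t-1})-\eta\langle G,O_t\rangle+Lk\eta^2,$$
and $f(W_{k-1})-\inf f\le3D$ because $k\eta\le\sqrt{D/L}$. Sum over $k\le t\le T$. The average of $\mathbb Eh_s(\nabla f(W_t))$ over $0\le t\le T-k$ is then at most $C\epsilon$. Finally, $\|G\|_*\le h_s(G)+\sqrt{ns\,h_s(G)}$, and Jensen's inequality finishes the proof. ∎

### B.2 The quadratic model

Write $\Delta_t=W_t-W^*$. The next lemma covers Muon, with $\kappa=\sqrt n$, and one coordinate of sign descent, with $\kappa=1$.

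**Lemma 3.** *Run (1) on the quadratic model with $\rho=0$ and $O_t\in\partial\|M_t\|_\circ$, where $\|\cdot\|_\circ\le\kappa|\cdot|$ and $\kappa\ge1$. Let $k=1$ if $\beta=0$. Otherwise assume $\sigma_\circ=\mathbb E\|\mathcal E_t\|_\circ<\infty$, and let $k$ be least with $\beta^k(2+\sigma_\circ/s)T^5\le1$. Suppose that for all $G$,*
$$\mathbb E[\|X_t+G\|_\circ-\|X_t\|_\circ]\ge c_0\min\{|G|^2/s,|G|\}. \tag{6}$$
*Then there are $C_1,C_2,C_3$, depending only on $c_0$, such that for $T\ge C_3k\kappa^2(1+r/s)$ the schedule*
$$\eta_t=\frac{C_1s}{C_2k\kappa^2+(t-\lfloor T/2\rfloor)_+}$$
*gives $\mathbb E|\Delta_T|^2\le C_3k\kappa^2s^2/T$.*

*Proof.* Rescale so that $s=1$. We choose $C_1\ge1$, then $C_2$ large, then $C_3$ large. With these choices, $\eta_t\ge1/T$, and the $k$ steps up to time $t$ move the iterate by at most $2k\kappa\eta_t\le1$.

Let $\mathcal A_t$ be the event that $\|\mathcal E_u\|_\circ\le\sigma_\circ T^4$ for all $u\le t$. If $\beta=0$, let it be the whole space. Take $G=\Delta_{t-k}$ and $x=|G|$. On $\mathcal A_{t-k}$ we have $\beta^k\|M_{t-k}\|_\circ\le1/T$, and hence $\|Y_t\|_\circ\le4k\kappa^2\eta_t$.

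Put $\Lambda_t=\cosh|\Delta_t|-1$. The Hessian of $\cosh|\cdot|$ has norm at most $\cosh|\cdot|$, so
$$\Lambda_t\le\Lambda_{t-1}-\eta_t\frac{\sinh x}{x}\langle G,O_t\rangle+Ck\kappa^2\eta_t^2\cosh x.$$
Now use (5), (6) and $\min\{x,1\}\sinh x\ge\cosh x-1$. For $C_2/C_1$ large, on $\mathcal A_{t-k}$,
$$\mathbb E[\Lambda_t-\Lambda_{t-1}\mid\mathcal F_{t-k}]\le-\tfrac{c_0}2\eta_t\Lambda_{t-k}+Ck\kappa^2\eta_t^2.$$
Also $\Lambda_{t-1}\le C\Lambda_{t-k}+C(k\kappa\eta_t)^2$, and $k\eta_t\le1$. Therefore $y_t=\mathbb E[\Lambda_t\mathbf 1_{\mathcal A_{t-k}}]$ satisfies
$$y_t\le(1-c_1\eta_t)y_{t-1}+Ck\kappa^2\eta_t^2,\qquad y_{k-1}\le e^{r+1},$$
where $c_1\le1$ depends only on $c_0$.

Set $C_1=2/c_1$. The constant-step phase gives $y_{\lfloor T/2\rfloor}\le C$. Induction over the second phase gives
$$y_t\le\frac{Ck\kappa^2}{C_2k\kappa^2+t-\lfloor T/2\rfloor}.$$
Finally, $|\Delta_T|^2\le2\Lambda_T$. The complement of $\mathcal A_T$ has probability at most $T^{-3}$, and $|\Delta_T|\le2T$ always, so it contributes at most $4/T$. ∎

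For Muon, Lemma 1 implies (6), because $h_s(G)\ge|G|^2/\max\{s,|G|\}$.

## C Proof of Theorem 1

**Upper bound.** Split $\mathcal E=\mathcal E_\le+\mathcal E_>$ according to whether $|z_l|\le\tau$. The number of singular values of $\mathcal E$ above $\tau$ is at most
$$\operatorname{rank}\mathcal E_>+|\mathcal E_\le|^2/\tau^2.$$
Its expectation is at most $N\Pr(|z_1|>\tau)+N\,\mathbb E[z_1^2;|z_1|\le\tau]/\tau^2=\nu(\tau)$. Thus $\tau$ is a bulk scale, and Lemmas 1 and 3 apply.

**Lower bound.** Wherever the algorithm queries, the answer is equivalent to observing $W^*-\mathcal E_t$. Reveal all the $z_l$ and $v_l$ to it.

Let $\Gamma$ have rows $\sqrt n\,v_l^\top$, and let $A=\operatorname{diag}(\min\{|z_l|/\tau,1\})$. Given the revealed variables, the rows of $\mathcal E_t$ are independent centered Gaussians with covariance
$$S=\frac1n\sum_lz_l^2v_lv_l^\top\succeq\frac{\tau^2}{n^2}\Gamma^\top A^2\Gamma. \tag{7}$$
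By Chernoff's bound, $|A|^2\ge25n$ except with probability $e^{-2n}$. For such $A$, the Gaussian Poincaré inequality gives $\mathbb E|A\gamma|\ge\sqrt{25n-1}\ge4\sqrt n$. Gordon's inequality and Gaussian concentration then give $\min_{|x|=1}|A\Gamma x|\ge\sqrt n$ except with probability $e^{-2n}$.

So with probability at least $1/2$, we have $S\succeq(\tau^2/n)I$ at all $T\le e^n$ steps. On this event, the observations can be simulated from $T$ observations of $W^*$ with i.i.d. $\mathcal N(0,\tau^2/n)$ noise, by adding further independent noise.

Give the entries of $W^*$ independent van Trees priors on $[-r/n,r/n]$. Then
$$\mathcal R_T\ge\frac12\cdot\frac{n^2}{Tn/\tau^2+\pi^2n^2/r^2}\ge c\min\{r^2,n\tau^2/T\}.\qquad∎$$

## D Proof of Theorem 2

A stable variable of scale one has the form $\sqrt A\,\xi$, where $A$ is positive $(\alpha/2)$-stable and independent of $\xi$. The tail and Laplace transform of $A$ give
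$$\Pr(A\le x)\le\exp(-cx^{-\alpha/2})\qquad(x>0). \tag{8}$$
In particular, the Fisher information of the stable law satisfies $I_\alpha\le\mathbb EA^{-1}<\infty$. Note also that $n^2\omega^2/T\le r^2$, since $T\ge n^2$.

### D.1 Coordinatewise algorithms

Each noise entry is stable with some scale $b$, conditionally on the directions in the fresh model.

- In the aligned model, $b=1$.
- In the rotated model, $b=\|U_{i\cdot}\|_\alpha\|V_{j\cdot}\|_\alpha\in[\omega/4,\omega]$, by Hölder's inequality.
- In the fresh model, $b^\alpha=\sum_l|u_{li}v_{lj}|^\alpha$. Put $b_0=N^{1/\alpha}/n$, which is $\omega$ when $N=n^2$. Markov's inequality gives $\Pr(b\le2b_0)\ge1/2$. For $N\ge4$, AM–GM gives $\mathbb Eb^{-2}\le b_0^{-2}(\mathbb E|\xi|^{-2/N})^{2N}\le Cb_0^{-2}$.

A coordinatewise estimate of $W^*_{ij}$ uses only the observations $W^*_{ij}-\mathcal E_{t,ij}$. Even with the scales revealed, their total information is $TI_\alpha\mathbb Eb^{-2}$. Van Trees on $[-r/n,r/n]$, summed over the entries, proves the three lower bounds.

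For the upper bounds, let $X$ be conditionally stable, with scale at most $s$ with probability at least $1/2$. By symmetry,
$$\mathbb E[|X+g|-|X|]=\mathbb E(|g|-|X|)_+\ge c\min\{g^2/s,|g|\}.$$
Apply Lemma 3 with $\beta=0$ to each coordinate of sign descent.

### D.2 The best algorithm

For aligned and rotated noise, van Trees applied to the entries of $U^\top W^*V$ gives $\mathcal R_T\ge cn^2/T$. Sign descent in that frame attains this bound. For fresh noise, Theorem 1 with $\tau\asymp n^{1/\alpha}$ gives both bounds.

It remains to analyze the learned frame. Up to a scalar, $U^\top(\sum D_lD_l^\top)U$ is the Gram matrix of an $n\times m$ stable matrix, where $m=n^7$. Write it as $\operatorname{diag}(d_i)+F$, with $F$ zero on the diagonal.

Each $d_i$ is an independent copy of $\sum_{l\le m}A_l\xi_l^2$. Let $A',A''$ be the largest $A_l$ in the two halves of this sum. Given the $A_l$, its density is at most $1/(2\sqrt{A'A''})$. By (8), its unconditional density is at most $Cm^{-2/\alpha}$. So with probability at least $0.99$, all gaps $|d_i-d_j|$ exceed $cm^{2/\alpha}/n^2$.

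For $1<p<\alpha$, the von Bahr–Esseen inequality gives $\mathbb E|F_{ij}|^p\le C_pm$. So with probability at least $0.99$,
$$\|F\|_{\rm op}\le\Big(\sum|F_{ij}|^p\Big)^{1/p}\le C(n^2m)^{1/p}.$$
The ratio of this bound to the gap is $Cn^{2+9/p-14/\alpha}$. Since $2-5/\alpha<-1/2$, the ratio is $o(n^{-1/2})$ for $p$ close to $\alpha$.

By the Davis–Kahan theorem, each column of $U^\top\hat U$ is within $n^{-1/2}$ of a signed coordinate vector. It therefore has $\ell_1$ norm at most $2$. The same holds for $V^\top\hat V$. Each entry of subsequent noise in the learned frame is then stable with scale at most $4$.

By Lemma 3 and Markov's inequality, each run has squared error at most $Cn^2\log n/T$ with probability at least $0.9$. A strict majority of runs succeed except with probability $1/T$. In that case the selection rule increases the error bound by at most a factor of three. Failure contributes at most $4r^2/T\le4n^2/T$ to the risk.

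### D.3 Muon

Put $s=r=n^{1/\alpha}$, so that $ns^2=n^2\omega$.

**Upper bound.** In all three models, splitting the coefficients at level $s$ gives
$$\mathbb E\|\mathcal E\|_*\le\sqrt n\,\big(n^2\mathbb E[z^2;|z|\le s]\big)^{1/2}+n^2\mathbb E[|z|;|z|>s]\le Cns.$$
Lemmas 1 and 3 apply with bulk scale $Cs$ and $k=O(\log n)$. The resulting schedule is admissible for large $n$.

**Setup for the lower bound.** The fresh case follows from D.2. By orthogonal equivariance, it remains to treat aligned noise $\mathcal E_t=Z_t$. Fix $|W^*|=s$ and put $e_t=\mathbb E|\Delta_t|^2$.

Since $\mathbb E\|M_t\|_*$ is polynomial in $n$, we can choose $k=\lceil C\log n\rceil$ with $\beta^k\le1/2$ and $\beta^k\mathbb E\|M_t\|_*\le T^{-3}$ for all $t\le T$. Let $B=\lceil C_4k^2\rceil$, with $C_4$ chosen below.

Consider a block $I=\{t+1,\dots,t+B\}$ with $t\ge k$. Put
$$\eta=\eta_t,\qquad G=\Delta_{t-k},\qquad F=\sum_{u\in I}\eta_uO_u .$$
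For $u\in I$, use (4) with this $G$. Then $X_u$ is independent of $G$, and admissibility gives
$$\mathbb E\|Y_u\|_*\le4Bn\eta+2T^{-3},\qquad|\Delta_t-G|^2\le4k^2n\eta^2.$$
Expanding $|\Delta_t-F|^2$, we get
$$e_{t+B}\ge e_t-2\mathbb E\langle G,F\rangle+\tfrac12\mathbb E|F|^2-8k^2n\eta^2. \tag{9}$$

**Bound for the drift.** For $\mu\ge1$, the subgradient inequality, $\psi_{X_u}\ge0$ and Lemma 2 give
$$\mathbb E\langle G,O_u\rangle\le\frac{\mathbb E\psi_{X_u}((1+\mu)G)+2\mathbb E\|Y_u\|_*}{\mu}\le\frac{C\mu(e_t+k^2n\eta^2)}s+\frac{8Bn\eta+4T^{-3}}\mu. \tag{10}$$

**Bound for the fluctuation.** We claim that if $e_t\le s^2$, then
$$\mathbb E|F|^2\ge cBn\eta^2, \tag{11}$$
with $c$ independent of $C_4$.

Use the Lévy–Itô decomposition to write $Z_v=Z'_v+Z''_v$ with independent summands, where each entry of $Z'_v$ collects the jumps of size at most $s$. These entries are symmetric, with second and fourth cumulants of order $s^2/n$ and $s^4/n$. Hence
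$$\mathbb E|Z'_v|^2\asymp ns^2,\qquad\mathbb E\operatorname{tr}\big((Z_v'^\top Z_v')^2\big)\le Cns^4. \tag{12}$$

For $u,v\in I$, write $X_u=wZ'_v+X'$, where $w\in[0,1]$ and $X'$ is independent of $Z'_v$. The function $\phi(y)=\mathbb E\psi_{X'}(yZ'_v)$ is even and convex, with $\phi(0)=0$. Since $e_t\le s^2$, we have $\mathbb E\|G+Y_u\|_*\le C\sqrt n\,s$. For any $\delta>0$, the subgradient inequality gives
$$\mathbb E\langle Z'_v,O_u\rangle\ge\frac{\phi(w)-\phi(w-\delta)-C\sqrt n\,s}{\delta}. \tag{13}$$

Suppose $v\ne u$. Then $X'$ contains the independent summand $w_0Z_u$, with $w_0\ge1-\beta$, so Lemma 2 applies to it. By convexity and (12),
$$\phi(w)-\phi(w-\delta)\ge-\phi(\delta)\ge-C\delta^2ns.$$
With $\delta=n^{-1/4}$, the right side of (13) is at least $-Cn^{3/4}s$.

Suppose $v=u$, and take $\delta=w=w_0$. By Jensen's inequality, $\mathbb E\|X'\|_*\le\mathbb E\|X_u\|_*\le Cns$. So $s'=C's$ is a bulk scale for $X'$ for every large $C'$. Lemma 1, (12) and the inequality $\min\{g^2/s',g\}\ge g^2/s'-g^4/s'^3$ give $\phi(w)\ge cns$. The right side of (13) is therefore at least $cns$.

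Let $H=\sum_{v\in I}Z'_v$. Summing over $u,v$ gives
$$\mathbb E\langle H,F\rangle\ge\eta Bns\,(c-CBn^{-1/4}).$$
Since $\mathbb E|H|^2\le CBns^2$ and $Bn^{-1/4}\to0$, the Cauchy–Schwarz inequality proves (11).

**Closing arguments.** Take $\mu=C_5B$ in (10), and choose $C_4,C_5$ large. Since $\eta/s\le n^{-3/4}$, inequalities (9)–(11) give, whenever $e_t\le s^2$,
$$e_{t+B}\ge(1-CB^2\eta/s)\,e_t+cBn\eta^2-T^{-2}.$$
The coefficient of $e_t$ is positive for large $n$. If instead $e_t>s^2$, then $e_{t+B}\ge s^2/2$, because each step has length at most $sn^{-1/4}$.

Minimizing over $\eta$, we find that for $0\le\ell\le s^2/2$,
$$e_t\ge\ell\quad\Longrightarrow\quad e_{t+B}\ge\ell-\frac{CB^3\ell^2}{ns^2}-T^{-2}.$$
Start at the time $t\in[k,k+B)$ for which $B$ divides $T-t$. There $e_t\ge s^2/2$. Take $\ell_0=c'ns^2/(B^2T)$ with $c'$ small. Over at most $T/B$ blocks, the total loss is at most $\ell_0/2$. Thus
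$$e_T\ge\frac{c\,n^2\omega}{T\log^4n}.\qquad∎$$

## E Proof of Proposition 1

We first show that $\mathbb E|\mathcal E|^{-1}\le1/K$, where $K=cn^{2/\alpha}$. For aligned and rotated noise, this is (3) in dimension $n^2$. For fresh noise, diagonalize the row covariance $S$ of (7). Two applications of Jensen's inequality give
$$\mathbb E|\mathcal E|^{-2}\le\mathbb E\frac1{(n-2)\operatorname{tr}S}\le4\,\mathbb E\Big(\sum z_l^2\Big)^{-1},$$
and (3) applies again.

Let $\Phi(A)=A/\max\{|A|,\tau_t\}$ and $\theta=2/\max\{K,\tau_t\}$. We have
$$|\Phi(A)-\Phi(A')|\le\frac{2|A-A'|}{\max\{|A|,|A'|,\tau_t\}}.$$
Moreover, one of $|\mathcal E\pm\Delta|$ is at least $|\mathcal E|$, and $\Pr(|\mathcal E|\ge K/2)\ge1/2$. Symmetry of the noise therefore gives, for every $\Delta$,
$$\mathbb E\langle\Delta,\Phi(\Delta+\mathcal E)\rangle\le\theta|\Delta|^2,\qquad\mathbb E|\Phi(\Delta+\mathcal E)|^2\ge\theta^2K^2/64.$$

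Hence $e_t=\mathbb E|\Delta_t|^2$ satisfies
$$e_t\ge(1-2\eta_t\theta)e_{t-1}+\eta_t^2\theta^2K^2/64,$$
and $2\eta_t\theta\le4r/K\le1$ for large $n$. So $e_{t-1}\ge\ell$ implies $e_t\ge\ell-64\ell^2/K^2$. Take $|W^*|=r$ and start from $\ell_0=\min\{r^2,K^2/(128T)\}$. Then $e_T\ge\ell_0/2\ge cn^2\omega^2/T$. ∎
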